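# The Weakest Condition on the Leverage Distribution for Asymptotic Normality of Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider least squares with $n$ iid observations and a fixed or growing number of possibly unbounded regressors. Let $\ell=x'(\mathbb Exx')^{-1}x$ be the population leverage. We show that scalar linear functionals of the estimator, and their robust t-ratios, are asymptotically normal when $\mathbb E[\ell\exp(-n/\ell)]\to0$. The only other assumptions are uniform integrability conditions on the regression and approximation errors, and a nondegenerate variance. The leverage condition cannot be weakened. For every sequence of leverage distributions that violates it, we construct a correctly specified model with those distributions and Gaussian errors in which normality of the estimator, standardized by its population variance, fails. We also find the weakest leverage condition for convergence of the sample design matrix, which is strictly stronger.

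## 1 Introduction

This paper determines exactly which leverage distributions guarantee the usual normal approximation for least squares.

Hansen (2016) unified parametric and series regression by replacing bounds on the regressors with moments. If the orthonormalized $K\times1$ regressor has $L^q$ norm at most $\zeta_K$, with $q\ge4$, his condition on the design is
$$n^{-1}\zeta_K^{2q/(q-2)}(\log 2K)^{(q-4)/(q-2)}\to0.\tag{1}$$
He describes the resulting trade-off between moments and regressors as inherent, but gives no converse. Condition (1), his Lindeberg-type condition for matrix convergence, and the sup-norm conditions of the earlier literature all restrict one object, the distribution of the leverage $\ell$. We ask how far such a restriction can be relaxed.

The answer is
$$\mathbb E\left[\ell\exp(-n/\ell)\right]\to0.\tag{2}$$
Under the error conditions of Section 4, (2) implies asymptotic normality (Theorems 3 and 4). Whenever (2) fails, there is a counterexample with the same leverage distribution (Theorem 5). No logarithm or constant separates the two results.

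For dummy variables with cell probabilities $p_j$, the left side of (2) is $\sum_j\exp(-np_j)$, the Poisson approximation to the expected number of empty cells (Karlin, 1967). Thus, among all designs, those close to dummy variables are least favorable.

Sufficiency is the difficult direction. Under (2) the design matrix need not converge, and its smallest eigenvalue can tend to zero. The leverage can also be spread over an increasing number of scales, each close to its own coupon-collector threshold. A matrix Chernoff bound is tuned to a single scale, so we develop an induction over scales instead.

Necessity is meant in the worst case over designs, and concerns the statistic standardized by its population variance. Particular designs can do better. We also do not optimize the conditions on the errors, which require bounded conditional variances.

The closest work, besides Hansen (2016), is Belloni et al. (2015) and Chen and Christensen (2015). They improve on Newey (1997) by requiring only $\zeta_K^2\log K/n\to0$ of bounded designs. The underlying matrix inequalities are due to Rudelson (1999), Oliveira (2010) and Tropp (2012), and the coupon collector is the standard explanation of their logarithm. Cohen, Davenport and Leviatan (2013) give explicit constants for bounded leverage. Minsker (2017) and Jirak et al. (2024) replace the dimension by an effective rank. Other work obtains faster growth from further information on the design, such as moments of all one-dimensional projections (Tikhomirov, 2018; Chang, Kuchibhotla and Rinaldo, 2023). To my knowledge, a necessary and sufficient condition for general leverage distributions has not been given.

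We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $A\preceq B$ when $B-A$ is positive semidefinite. For a random vector, $\|x\|_q=(\mathbb E\|x\|^q)^{1/q}$.

## 2 Least Squares Regression

The observations $(y_i,z_i)$, $i\le n$, are iid with $\mathbb Ey_i^2<\infty$. Put $g(z)=\mathbb E(y_i\mid z_i=z)$ and $e_i=y_i-g(z_i)$. The regressor $x_i=x_K(z_i)\in\mathbb R^K$ has a finite, nonsingular second moment matrix $Q=\mathbb Ex_ix_i'$. The distribution of the data, $K$ and $x_K$ may all depend on $n$.

The projection coefficient, approximation error and projection error are
$$\beta_K=Q^{-1}\mathbb Ex_iy_i,\qquad r_i=r_K(z_i)=g(z_i)-x_i'\beta_K,\qquad e_{Ki}=e_i+r_i.$$
Let $\hat\beta_K$ be the least squares estimator, $\hat e_i$ its residuals, and $\hat Q=n^{-1}\sum x_ix_i'$.

The parameter is a real linear functional $\theta=a(g)$, with $a(x_K'b)=a_K'b$ for a non-random $a_K\ne0$. Its estimator $\hat\theta_K=a_K'\hat\beta_K$ satisfies
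$$\hat\theta_K-\theta+a(r_K)=a_K'(\hat\beta_K-\beta_K).$$
The sandwich variance and its estimator are
$$V_{\theta K}=\mathbb E\left[(a_K'Q^{-1}x_i)^2e_{Ki}^2\right],\qquad \hat V_{\theta K}=\frac1n\sum_{i=1}^n(a_K'\hat Q^{-1}x_i)^2\hat e_i^2.$$

Finally, set $\tilde x_i=Q^{-1/2}x_i$ and $\tilde Q=n^{-1}\sum\tilde x_i\tilde x_i'$. The leverage is $\ell_i=\|\tilde x_i\|^2$, and $\mathbb E\ell_i=K$. Define
$$\eta_n(s)=\mathbb E\left[\ell_i\exp(-s/\ell_i)\right],$$
where the integrand is zero if $\ell_i=0$. This function decreases in $s$.

## 3 Matrix Convergence Theory

Our first result is a law of large numbers with no explicit dimensional factor.

**Theorem 1.** *For $0<\rho<1$ and $v>0$,*
$$(1-\rho)\,\mathbb E\|\tilde Q-I\|\le\rho+2v+\frac4\rho\,\eta_n(\rho vn).$$
*Consequently $\mathbb E\|\tilde Q\|\le10+16\eta_n(n)$. Moreover, $\mathbb E\|\tilde Q-I\|\to0$ if*
$$\eta_n(\varepsilon n)\to0\quad\text{for every }\varepsilon>0.\tag{3}$$

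In this setting, Theorem 1 of Hansen (2016) requires $\mathbb E[\ell_i1(\ell_i>\varepsilon n/\log2K)]\to0$ for every $\varepsilon>0$. By Theorem 5 below, his condition implies (3). The converse is false. Take $K=\lfloor\sqrt n\rfloor$ and $b=n/\sqrt{\log n}$, let $\ell_i=b$ with probability $1/(2b)$, and let $\ell_i$ be constant otherwise.

Our main matrix result assumes (3) only at $\varepsilon=1$.

**Theorem 2.** *Suppose $\eta_n(n)\to0$. Then $\tilde Q$ is nonsingular with probability tending to one, and $\|\tilde Q^{-1}\|=O_p(\log2K)$. For every non-random sequence of unit vectors $a\in\mathbb R^K$,*
$$\|\tilde Q^{-1}a-a\|\to_p0.$$

The inverse may be large in some directions, but these have almost no overlap with a direction chosen in advance. This is enough for a distribution theory.

## 4 Assumptions

**Assumption 1.** $\eta_n(n)\to0$.

Since $\mathbb E[\ell_i1(\ell_i>\delta n)]\le\exp(1/\delta)\,\eta_n(n)$, Assumption 1 implies the Lindeberg condition
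$$\mathbb E\left[\ell_i1(\ell_i>\delta n)\right]\to0\quad\text{for every }\delta>0.\tag{4}$$

**Assumption 2.**

1. $\lim_{B\to\infty}\sup_n\sup_z\mathbb E[e_i^21(e_i^2>B)\mid z_i=z]=0$.
2. The variables $\log(2K)\,\ell_ir_i^2$ are uniformly integrable over $n$.
3. $V_{\theta K}\ge C\,a_K'Q^{-1}a_K$ for some $C>0$.

Parts 1 and 3 are Assumptions 3 and 2.6 of Hansen (2016), stated for arrays.

Part 2 covers both parametric and nonparametric regression. For a fixed model it reduces to the classical condition $\mathbb E\|x_i\|^2r_i^2<\infty$, and Assumption 1 is then automatic. For growing $K$ it holds if $\sup_z|r_K(z)|=O(K^{-\alpha})$ with $\alpha>1/2$, so undersmoothing is not needed. It is not implied by Hansen's conditions, which permit larger approximation errors when $K$ grows slowly.

## 5 Distribution Theory

**Theorem 3.** *Under Assumptions 1 and 2, $\hat Q$ is nonsingular with probability tending to one, and*
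$$\sqrt n\,V_{\theta K}^{-1/2}\left(\hat\theta_K-\theta+a(r_K)\right)\to_dN(0,1).$$

**Theorem 4.** *Under Assumptions 1 and 2, $\hat V_{\theta K}/V_{\theta K}\to_p1$. Hence Theorem 3 also holds with $\hat V_{\theta K}$ in place of $V_{\theta K}$.*

We now give the matching lower bound.

**Theorem 5.** *Let $F_n$ be any distributions on $[0,\infty)$ whose means $K=K(n)$ are positive integers, and compute $\eta_n$ under $F_n$. Let $z_i$ be uniform on the unit square, and let $y_i\sim N(0,1)$ be independent of $z_i$.*

1. *If Assumption 1 fails, there are regressors with $Q=I$ and $\ell_i\sim F_n$, and unit vectors $a_K$, for which Assumption 2 holds but the conclusion of Theorem 3 is false.*
2. *If (3) fails, there are regressors with $Q=I$ and $\ell_i\sim F_n$ for which $\|\tilde Q-I\|$ does not tend to zero in probability.*

Hence any condition on the leverage distribution that could replace Assumption 1 in Theorem 3 must imply Assumption 1. This includes every condition expressed through $n$, $K$, and moments or tails of $\|\tilde x_i\|$.

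The gap between the two parts shows what is lost by proving normality through convergence of the design matrix. That method needs $\eta_n(\varepsilon n)\to0$ for all $\varepsilon$, whereas normality needs it only for $\varepsilon=1$.

## 6 Growth Rates

We illustrate the criterion in four cases. Some of them could be treated separately by simpler arguments.

### 6.1 Finite Moments

**Corollary 1.** *Fix $2<q<\infty$. If $\|\tilde x_i\|_q\le\zeta_K$ and*
$$n^{-1}\zeta_K^{2q/(q-2)}\to0,\tag{5}$$
*then (3) and Assumption 1 hold. If $\zeta_K^2\ge2K$ and (5) fails, there is a model with $Q=I$ and $\|x_i\|_q\le\zeta_K$ which satisfies Assumption 2 but not the conclusion of Theorem 3.*

**Proof.** Since $w^{(q-2)/2}e^{-w}$ is bounded for $w>0$, we have $\eta_n(s)\le C_q\zeta_K^qs^{-(q-2)/2}$. This gives the first claim.

For the second, put $b=\zeta_K^{2q/(q-2)}\ge2K$. Let $\ell_i=b$ with probability $1/(2b)$, and otherwise let $\ell_i=(K-\frac12)/(1-\frac1{2b})\le K$. Then $\mathbb E\ell_i=K$ and $\mathbb E\ell_i^{q/2}\le\zeta_K^q/2+K^{q/2}\le\zeta_K^q$. Also $\eta_n(n)\ge\frac12e^{-n/b}\not\to0$, so Theorem 5 applies. ∎

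Thus the power of $\zeta_K$ in (1) is optimal, which confirms Hansen's trade-off. Under Assumption 2, the logarithm and the restriction $q\ge4$ can both be dropped.

### 6.2 Bounded Regressors

If $\ell_i\le\zeta_K^2$, then $\eta_n(n)\le K\exp(-n/\zeta_K^2)$, with equality when $\ell_i\in\{0,\zeta_K^2\}$. The weakest condition in terms of the bound is therefore $n/\zeta_K^2-\log K\to\infty$. In the smaller range $n\ge(1+\varepsilon)\zeta_K^2\log K$ with $K\to\infty$, the smallest eigenvalue is already controlled by Tropp (2012).

### 6.3 Exponential Tails

If $\ell_i/K$ is standard exponential, Laplace's method gives, as $n/K\to\infty$,
$$\eta_n(n)=K\int_0^\infty w\exp\left(-w-\frac n{Kw}\right)dw=K\exp\left(-(2+o(1))\sqrt{n/K}\right).$$
Assumption 1 holds if $K\le(4-\varepsilon)n/(\log n)^2$ and fails if $K\ge(4+\varepsilon)n/(\log n)^2$.

### 6.4 Polynomials

Let $x_i$ contain the first $K$ powers $1,z_i,\dots,z_i^{K-1}$ of a uniform variable on $[-1,1]$. The classical bounds for Legendre polynomials (Szegő, 1975, Chapter 7) give
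$$\ell_i\le C\min\{K^2,\ K(1-z_i^2)^{-1/2}\}.$$
Hence $\mathbb E\ell_i^4=O(K^6)$. By Corollary 1 with $q=8$, Assumption 1 holds when $K^2/n\to0$. The sup-norm theory requires $K^2\log K/n\to0$.

## 7 Proof of Theorem 1

We use a consequence of Lieb's theorem (Tropp, 2012, Lemma 3.4). For independent bounded random symmetric matrices $X_j$,
$$\mathbb E\operatorname{tr}\exp\Big(\sum X_j\Big)\le\operatorname{tr}\exp\Big(\sum\log\mathbb E\exp X_j\Big).\tag{6}$$
We apply it in coordinates adapted to the ordered lengths of the vectors. Latała, van Handel and Youssef (2018) use a similar ordering for matrices with independent entries.

**Lemma 1.** *Let $u_j$ be finitely many nonzero vectors and $\epsilon_j$ independent random signs. For $\rho,v>0$,*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum(\epsilon_j-\rho/2)u_ju_j'\Big)\ge v\Big)\le\sum\exp\left(-\rho v/\|u_j\|^2\right).$$

**Proof.** Work in the span of the vectors, and order them by decreasing length. Gram–Schmidt orthogonalization gives a unit vector $f_i$ for each $u_i$ outside the span of its predecessors. Put $W=\rho\sum f_if_i'/\|u_i\|^2$, which is positive definite.

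Each $u_j$ is a combination of the $f_i$ with $i\le j$, so $u_j'Wu_j\le\rho$. Hence $Y_j=W^{1/2}u_ju_j'W^{1/2}$ satisfies $Y_j^2\preceq\rho Y_j$, and
$$\log\mathbb E\exp\left((\epsilon_j-\rho/2)Y_j\right)=\log\cosh Y_j-\rho Y_j/2\preceq0.$$
On the event in the lemma, $\sum(\epsilon_j-\rho/2)Y_j-vW$ has a nonnegative eigenvalue. By Markov's inequality and (6), its probability is at most $\operatorname{tr}\exp(-vW)$. This is at most the stated sum. ∎

**Proof of Theorem 1.** Let $u_j=\tilde x_j/\sqrt n$, omitting zero vectors. Apply Lemma 1 to $\epsilon_j$ and to $-\epsilon_j$, and integrate the tail from $v$ to infinity. Conditionally on the sample,
$$\mathbb E_\epsilon\Big\|\sum\epsilon_ju_ju_j'\Big\|\le\frac\rho2\|\tilde Q\|+v+\frac2\rho\sum\|u_j\|^2\exp\left(-\rho v/\|u_j\|^2\right).$$
By symmetrization, the finite number $D=\mathbb E\|\tilde Q-I\|$ is at most twice the expectation of the left side. Thus
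$$D\le\rho(D+1)+2v+\frac4\rho\eta_n(\rho vn).$$
This is the first claim. For the second, take $\rho=1/2$ and $v=2$. For the third, take $\rho=v$ arbitrarily small. ∎

## 8 Proof of Theorem 2

We first work with a Poisson sample. Let $\mu$ be a finite measure on $\mathbb R^K\setminus\{0\}$ with $\int uu'\,d\mu=I$. Let $S=\sum uu'$, summed over a Poisson process with intensity $\mu$.

Call $t=\|u\|^{-2}$ the *level* of $u$. For dummy variables it is the expected count in the cell. Define
$$A(T)=\int_{t\le T}uu'\,d\mu,\qquad\omega(T',T)=\int_{T'<t\le T}\|u\|^2e^{-t}\,d\mu,\qquad\omega=\omega(0,\infty).$$
Note that $\operatorname{tr}A(T)\le\omega e^T$.

Lemma 2 will show that a direction in which $S$ is very small must draw much of its variance from high levels. Lemma 3 controls the fluctuations at those levels. Lemma 4 combines the two, one scale at a time.

**Lemma 2.** *Let $0\le T'<T$, and let $0\preceq B\preceq I$ be non-random. There is a random variable $\kappa\ge0$ such that*
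$$B\preceq2T\left(S+A(T')\right)+2\kappa I,\qquad\mathbb E\kappa\le\omega(T',T)+e^{-T}\operatorname{tr}B.$$

The proof uses a randomized Kaczmarz iteration (Strohmer and Vershynin, 2009) as a certificate, in the spirit of the golfing scheme of Gross (2011).

**Proof.** *Step 1: the matrix inequality when $T'=0$.* Realize the process as iid points $u_1,\dots,u_N$ with $N$ Poisson. To each point attach the projection $P=t\,uu'$ and the step size $\gamma=\min(1,T/t)$. Define
$$\Pi=(I-\gamma_NP_N)\cdots(I-\gamma_1P_1),\qquad\kappa=\operatorname{tr}(B\Pi'\Pi).$$
Given $b_0$, let $b_i=(I-\gamma_iP_i)b_{i-1}$. Then $b_0=\Pi b_0+\sum c_iu_i$, where $c_i=\gamma_it_iu_i'b_{i-1}$. Because $t\gamma^2\le T(2\gamma-\gamma^2)$,
$$c_i^2=t_i\gamma_i^2\|P_ib_{i-1}\|^2\le T\left(\|b_{i-1}\|^2-\|b_i\|^2\right).$$
Thus $\sum c_i^2\le T\|b_0\|^2$, and for every vector $v$,
$$|v'b_0|\le\|v\|\,\|\Pi b_0\|+(T\,v'Sv)^{1/2}\|b_0\|.$$
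Take $b_0=B^{1/2}w$ and maximize over unit vectors $w$. This gives $(v'Bv)^{1/2}\le\kappa^{1/2}\|v\|+(Tv'Sv)^{1/2}$, so $B\preceq2TS+2\kappa I$.

*Step 2: the expectation when $T'=0$.* Summing over $N$ shows that $\mathbb E\Pi'\Pi=\exp(\mathcal L)(I)$, where $\mathcal L$ is the linear map
$$\mathcal L(X)=\int\left[(I-\gamma P)X(I-\gamma P)-X\right]d\mu.$$
Put $\psi=t(2\gamma-\gamma^2)\ge\min(t,T)$ and $G=\int\psi\,uu'\,d\mu$. Expanding the products gives $\mathcal L=\mathcal L_1+\mathcal L_2$, with
$$\mathcal L_1(X)=-\tfrac12(GX+XG),\qquad\mathcal L_2(X)=\tfrac14\int\gamma^2\left[(I-2P)X(I-2P)-X\right]d\mu.$$
The matrices $I-2P$ are reflections. Hence $\exp(\mathcal L_2/s)(X)=\mathbb E\,UXU'$, where $U$ is a product of a Poisson number of random reflections. By the Lie product formula,
$$\mathbb E\Pi'\Pi=\lim_{s\to\infty}\mathbb EZ_sZ_s',\qquad Z_s=e^{-G/(2s)}U_1\cdots e^{-G/(2s)}U_s,$$
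with $U_1,\dots,U_s$ independent orthogonal matrices.

We use two facts from Horn and Johnson (1991, Section 3.3). The product of the $k$ largest singular values is submultiplicative. Also, if the partial products of one decreasing nonnegative sequence are dominated by those of another, then so are its partial sums. It follows that, for each $k$, the sum of the $k$ largest eigenvalues of $Z_sZ_s'$ is at most that of $e^{-G}$. Therefore, with $\phi(y)=(e^{-y}-e^{-T})_+$,
$$\operatorname{tr}(BZ_sZ_s')\le e^{-T}\operatorname{tr}B+\operatorname{tr}\left(Z_sZ_s'-e^{-T}I\right)_+\le e^{-T}\operatorname{tr}B+\operatorname{tr}\phi(G).$$

If $f$ is a unit eigenvector of $G$, its eigenvalue is the mean of $\psi$ under the probability measure $(f'u)^2d\mu$. Since $\phi$ is convex, Jensen's inequality summed over an eigenbasis yields
$$\operatorname{tr}\phi(G)\le\int\|u\|^2\phi(\psi)\,d\mu\le\int_{t<T}\|u\|^2e^{-t}\,d\mu.\tag{7}$$
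This proves the lemma for $T'=0$.

*Step 3: general $T'$.* Replace the part of $\mu$ on $\{t\le T'\}$ by the image of $(T/t)1(t\le T')\,d\mu$ under $u\mapsto(t/T)^{1/2}u$. The replacement is finite and has the same second moment matrix $A(T')$. It lies on level $T$, so it contributes nothing to (7).

Generate its points independently, keep the original points with $t>T'$, and apply Steps 1 and 2. Then take the expectation over the new points, in both the matrix inequality and $\kappa$. Their sum of outer products becomes $A(T')$, and the sum over the retained points is at most $S$. ∎

Now let
$$\Delta_T=\sum_{t>T}uu'-\left(I-A(T)\right)$$
be the centered contribution of the levels above $T$. The next lemma adapts the method of Buchholz (2001) to Poisson sums.

**Lemma 3.** *Let $1\le j\le T/2$, and let $M_1,\dots,M_j$ be non-random matrices of norm at most one. For every non-random vector $b$,*
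$$\mathbb E\|\Delta_TM_1\Delta_TM_2\cdots\Delta_TM_jb\|^2\le2(3j/T)^j\|b\|^2.$$

**Proof.** The left side is $\mathbb E[b'N_0\Delta_TN_1\cdots\Delta_TN_{2j}b]$ for non-random matrices with $\|N_i\|\le1$. The entries of $\Delta_T$ are centered Poisson integrals of bounded functions. The joint cumulant of two or more such integrals is the $\mu$-integral of the product of their integrands.

The expectation is therefore a sum over partitions of the $2j$ positions into blocks of size at least two. To obtain the term for a partition, give each block its own variable $u$, put $uu'$ at its positions, and integrate each variable against $\mu$ over $\{t>T\}$.

Read this term from right to left as a composition of operators. They act on square integrable $\mathbb R^K$-valued functions of those variables whose blocks have been entered but not completed.

- At the first position of a block, $w\mapsto uu'w$ introduces a variable. Its norm is at most $T^{-1/2}$, because $\int_{t>T}\|u\|^2(u'w)^2d\mu\le\|w\|^2/T$.
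- At an intermediate position, multiplication by $uu'$ has norm at most $T^{-1}$.
- At the last position, we multiply by $uu'$ and integrate out $u$. This is the adjoint of an operator of the first type.

The $N_i$ act as contractions. So a partition with $l$ blocks contributes at most $T^{-(2j-l)}\|b\|^2$. Here $l\le j$, and there are at most $l^{2j}/l!\le3^jj^{2j-l}$ such partitions. Finally, $\sum_{l\le j}(j/T)^{2j-l}\le2(j/T)^j$. ∎

Given $\tau>1$, define $T_{-1}=0$ and $T_k=\tau^{10^k}$ for $k\ge0$. Let $\lambda_k=T_k^{-1.2}$, and let $J_k$ be the spectral projection of $S$ for the interval $[0,\lambda_k]$.

**Lemma 4.** *There is an absolute constant $\tau_0$ with the following property. Let $\tau\ge\tau_0$ and $\omega\le1$, and let $a$ be a non-random unit vector. Outside an event of probability at most $\mathbb P(\|S\|>\tau-1)+32\omega+1/\tau$,*
$$a'J_ka\le\exp(-T_{k-1})\quad\text{for all }k\ge1.$$

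**Proof.** Write $A_k=A(T_k)$ and $B_k=aa'+A_{k-1}$. At stage $k\ge1$, abbreviate
$$T=T_k,\qquad L=T_{k-1}=T^{0.1},\qquad p=\lceil T^{0.8}\rceil,\qquad\Delta=\Delta_T.$$
Then $\operatorname{tr}B_k\le2e^L$. Let $R$ be the spectral projection of $\Delta$ for eigenvalues of absolute value at least $1/6$. Each numerical inequality below holds once $T$ exceeds an absolute constant, and this determines $\tau_0$.

*Step 1: the exceptional events.* Apply Lemma 2 with $T'=T_{k-2}$ and $B=A_k-A_{k-2}$. Since $e^{-T}\operatorname{tr}B\le\omega(T_{k-2},T_k)$, Markov's inequality shows that
$$A_k-A_{k-2}\preceq2T(S+A_{k-2})+\tfrac14I\tag{8}$$
except with probability $16\,\omega(T_{k-2},T_k)$. These probabilities sum over $k$ to at most $32\omega$.

Next define
$$Y_k=7^p\sum_{i=0}^{p-1}L^{-i}\|RS^iB_k^{1/2}\|_F.$$
The matrix $M=S-\Delta$ depends only on points with $t\le T$, so it is independent of $\Delta$. Also $0\preceq M\preceq S+I$, so $\|S\|\le\tau-1$ implies $\|M\|\le L$.

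Use $\|Rv\|\le6^p\|\Delta^pv\|$, and expand $\Delta^p(M+\Delta)^i$ into $2^i$ products. Each has between $p$ and $2p$ factors $\Delta$, and at most $i$ factors $M$. Apply Lemma 3, conditionally on $M$, to each column of $B_k^{1/2}$. This gives
$$\mathbb E\left[Y_k1(\|M\|\le L)\right]\le\sqrt2\,84^p(6p/T)^{p/2}\|B_k^{1/2}\|_F\le T^{-1}\|B_k^{1/2}\|_F.$$
Since $\sum_{k\ge1}T_k^{-1}\le1/\tau$, outside an event of the stated probability we have $\|S\|\le\tau-1$ and, for every $k\ge1$, both (8) and
$$Y_k\le\|B_k^{1/2}\|_F.\tag{9}$$

The rest of the proof is deterministic. We show by induction that
$$\operatorname{tr}(B_kJ_k)\le\exp(-T_{k-1}),\tag{10}$$
which implies the lemma.

*Step 2: adding $R$ removes the small eigenvalues.* We first claim that
$$A_{k-2}\preceq2T^{0.12}S+2\exp(-T^{0.01})I.\tag{11}$$
For $k=1$ the left side is zero. For $k\ge2$, split a vector as $v=J_{k-1}v+(I-J_{k-1})v$. By (10) at stage $k-1$,
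$$v'A_{k-2}v\le2\exp(-T_{k-2})\|v\|^2+2\,v'Sv/\lambda_{k-1},$$
which is (11).

Substituting (11) in (8) gives $A_k\preceq8T^{1.12}S+\frac13I$. Since $-\Delta\preceq I$, we also have
$$I-A_k\preceq S-\Delta\preceq S+\tfrac16I+R.$$
Adding these bounds yields $\frac12I\preceq9T^{1.12}(S+R)$. Hence $\bar S=S+R$ has all its eigenvalues in $[2\lambda_k,L]$.

*Step 3: a polynomial filter.* We exploit this spectral gap with Chebyshev polynomials, as Demko, Moss and Smith (1984) do for band matrices. Let $C_p$ be the Chebyshev polynomial of degree $p$, and set
$$f(y)=C_p\left(1+\frac{2\lambda_k-y}L\right)=\sum_{j=0}^pc_j(y/L)^j.$$
The recurrence $C_{j+1}(w)=2wC_j(w)-C_{j-1}(w)$ gives $\sum|c_j|\le7^p$. On $[2\lambda_k,L]$ we have $|f|\le1$. Since $\cosh\sqrt w\le1+w$ for $0\le w\le1$, on $[0,\lambda_k]$ we have
$$f\ge\tfrac12\exp\left(p\sqrt{\lambda_k/L}\right)\ge\tfrac12\exp(T^{0.15}).$$

The identity $\bar S^j-S^j=\sum_{i<j}\bar S^{j-1-i}RS^i$ shows that $\|(f(\bar S)-f(S))B_k^{1/2}\|_F\le Y_k$. By (9) and $\|f(\bar S)\|\le1$, it follows that $\|f(S)B_k^{1/2}\|_F\le2\|B_k^{1/2}\|_F$. Therefore
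$$\tfrac14\exp(2T^{0.15})\operatorname{tr}(B_kJ_k)\le\operatorname{tr}\left(B_kf(S)^2\right)\le4\operatorname{tr}B_k\le8\exp(T^{0.1}).$$
This implies (10) and completes the induction. ∎

**Proof of Theorem 2.** Jensen's inequality under the measure $\ell_i\,d\mathbb P/K$ gives $\eta_n(n)\ge Ke^{-n/K}$. Hence $K<n$ for large $n$. Put $m=n-n^{2/3}$. By Hölder's inequality,
$$\eta_n(m)\le K^{1-m/n}\,\eta_n(n)^{m/n}\to0.\tag{12}$$

Extend the sample to an infinite iid sequence, and let $N$ be an independent Poisson variable with mean $m$. The nonzero vectors $\tilde x_i/\sqrt m$, $i\le N$, form a Poisson process as above, with $\omega=\eta_n(m)\to0$. With probability tending to one $N\le n$, and then
$$\bar Q:=\frac nm\tilde Q=S+D,\qquad D=\frac1m\sum_{N<i\le n}\tilde x_i\tilde x_i'\succeq0.$$
In particular, $\|S\|=O_p(1)$ by Theorem 1.

Apply Lemma 2 with $T'=0$, $B=I$ and $T=\log K+c$, where $c>0$. It gives $S\succeq I/(4T)$ except with probability $4(\omega+e^{-c})$. Thus $S$ and $\tilde Q$ are nonsingular with probability tending to one, and both inverses have norm $O_p(\log2K)$.

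Next we show that $b=S^{-1}a$ satisfies $\|b-a\|\to_p0$. Splitting the points at any fixed level $T$ gives
$$\mathbb E\|(S-I)a\|\le T^{-1/2}+2\omega e^T,$$
so $\|(S-I)a\|\to_p0$. Now divide the spectrum of $S$ at the points $\lambda_k$. When $S$ is nonsingular and the conclusion of Lemma 4 holds,
$$\|b-a\|^2\le\lambda_1^{-2}\|(S-I)a\|^2+\sum_{k\ge1}\lambda_{k+1}^{-2}\exp(-T_{k-1}).$$
Since $\lambda_{k+1}^{-2}=T_{k-1}^{240}$, the series tends to zero as $\tau\to\infty$. Letting $n\to\infty$ and then $\tau\to\infty$ proves $\|b-a\|\to_p0$.

Finally, $b-\bar Q^{-1}a=\bar Q^{-1}Db$. Because $S\preceq\bar Q$ and $D\preceq\bar Q$,
$$\|\bar Q^{-1}Db\|^2\le\|S^{-1}\|\,b'Db.$$
Given $N$ and $S$, the mean of $b'Db$ is $(n-N)\|b\|^2/m=O_p(n^{-1/3})$. The right side is thus $O_p(n^{-1/3}\log n)$. As $n/m\to1$, the theorem follows. ∎

## 9 Proof of Theorem 3

By invariance we may take $Q=I$ and $a=a_K$ of unit length. Then $V_{\theta K}\ge C$. Assumption 2.1 gives $\mathbb E(e_i^2\mid z_i)\le\bar\sigma^2$ for a constant $\bar\sigma^2$. By Theorem 2 we may work on the event that $\tilde Q$ is nonsingular. Define
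$$d_i=(\tilde Q^{-1}a-a)'x_i,\qquad\xi_i=(a'x_i)e_{Ki},\qquad\Gamma=n^{-1/2}\sum x_ir_i.$$
Theorems 1 and 2 imply
$$\frac1n\sum d_i^2\le\|\tilde Q\|\,\|\tilde Q^{-1}a-a\|^2=o_p(1).\tag{13}$$
Since $\mathbb Ex_ir_i=0$, Assumption 2.2 implies
$$\mathbb E\|\Gamma\|^2=\mathbb E\ell_ir_i^2=O(1/\log2K).\tag{14}$$

Now write
$$\sqrt n\,a'(\hat\beta_K-\beta_K)=\frac1{\sqrt n}\sum\xi_i+\frac1{\sqrt n}\sum d_ie_i+(\tilde Q^{-1}a-a)'\Gamma.$$
Given $z_1,\dots,z_n$, the second term has mean zero and variance at most $\bar\sigma^2n^{-1}\sum d_i^2$. It is $o_p(1)$ by (13) and the conditional Markov inequality. The third term is $o_p(1)$ by Theorem 2 and (14).

The $\xi_i$ have mean zero and variance $V_{\theta K}\ge C$. It remains to check the Lindeberg condition, which may be done separately for $(a'x_i)e_i$ and $(a'x_i)r_i$. For the latter it follows from $(a'x_i)^2\le\ell_i$ and Assumption 2.2. For the former, and any $B>0$,
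$$\mathbb E\left[(a'x_i)^2e_i^2\,1\left((a'x_i)^2e_i^2>\varepsilon n\right)\right]\le\sup_z\mathbb E\left[e_i^21(e_i^2>B)\mid z_i=z\right]+B\,\mathbb E\left[\ell_i1(\ell_i>\varepsilon n/B)\right].$$
Let $n\to\infty$ using (4), and then $B\to\infty$ using Assumption 2.1. ∎

## 10 Covariance Matrix Estimation

We keep the normalization of Section 9. Let $H$ be the $n\times n$ projection onto the column space of the regressor matrix. Its diagonal entries $h_i$ lie in $[0,1]$. Put $w_i=a'\tilde Q^{-1}x_i=a'x_i+d_i$.

**Lemma 5.** *Under Assumption 1, $n^{-1}\sum w_i^2h_i\to_p0$.*

**Proof.** By (13) and exchangeability, it suffices to show that $\mathbb E[(a'x_n)^2h_n]\to0$.

Let $\tilde Q_-$ be the design matrix of the first $n-1$ observations. By (12), $\eta_n(n-1)\to0$, so Theorem 2 applies to it. As that theorem holds for every sequence of unit vectors,
$$\pi_n=\sup_{\|b\|=1}\mathbb P\left(\tilde Q_-\text{ is singular or }b'\tilde Q_-^{-1}b>2\right)\to0.$$
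When $\tilde Q_-$ is nonsingular, $h_n\le x_n'\tilde Q_-^{-1}x_n/(n-1)$. Since $x_n$ is independent of $\tilde Q_-$,
$$\mathbb E(h_n\mid x_n)\le\pi_n+\min\{1,\ 2\ell_n/(n-1)\}.$$
Thus, for every $\delta>0$,
$$\mathbb E\left[(a'x_n)^2h_n\right]\le\pi_n+4\delta+\mathbb E\left[\ell_n1(\ell_n>\delta n)\right].$$
The result follows from (4). ∎

**Proof of Theorem 4.** The Lindeberg condition of Section 9 implies, by truncation, that $n^{-1}\sum\xi_i^2/V_{\theta K}\to_p1$. Since $\hat V_{\theta K}=n^{-1}\sum w_i^2\hat e_i^2$ and $V_{\theta K}\ge C$, it suffices to prove that $n^{-1}\sum(w_i\hat e_i-\xi_i)^2\to_p0$.

Stack the errors into vectors $\mathbf e$ and $\mathbf r$. Then
$$w_i\hat e_i-\xi_i=d_ie_i+d_ir_i-w_i(H\mathbf e)_i-w_i(H\mathbf r)_i.$$
We bound the average square of each term. Conditional means are taken given $z_1,\dots,z_n$.

For the first term, the conditional mean is at most $\bar\sigma^2n^{-1}\sum d_i^2=o_p(1)$.

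For the second, the average is at most $\|\tilde Q^{-1}a-a\|^2\,n^{-1}\sum\ell_ir_i^2=o_p(1)$.

For the third, $\sum_jH_{ij}^2=h_i$, so the conditional mean is at most $\bar\sigma^2n^{-1}\sum w_i^2h_i$. This is $o_p(1)$ by Lemma 5.

For the fourth, $(H\mathbf r)_i^2\le h_i\|H\mathbf r\|^2$. By Theorem 2 and (14), $\|H\mathbf r\|^2=\Gamma'\tilde Q^{-1}\Gamma=O_p(1)$. Lemma 5 applies again. ∎

## 11 Proof of Theorem 5

In this model $g=0$, $r_i=0$ and $e_i\sim N(0,1)$. So Assumption 2 holds, with $V_{\theta K}=1$, whenever $Q=I$ and $\|a\|=1$.

Given a nonsingular design, the statistic in Theorem 3 is $N(0,a'\tilde Q^{-1}a)$. Its characteristic function is a Laplace transform of this conditional variance. The conclusion of Theorem 3 therefore requires that $\tilde Q$ be nonsingular with probability tending to one and that
$$a'\tilde Q^{-1}a\to_p1.\tag{15}$$

*The diagonal design.* Let $s_i$ be the first coordinate of $z_i$. Choose a nonincreasing function $\ell(\cdot)$ on $(0,1)$ such that $\ell_i=\ell(s_i)\sim F_n$. Divide $(0,1)$ into consecutive intervals $I_1,\dots,I_K$, called cells, with $\int_{I_j}\ell=1$. Let $p_j$ be their lengths and $\iota_j$ the coordinate vectors. Set
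$$x_i=\sqrt{\ell_i}\,\iota_j\quad\text{when }s_i\in I_j.$$
Then $Q=I$, the leverage is $\ell_i$, and $\tilde Q$ is diagonal.

**Lemma 6.** *In the diagonal design, $\tilde Q_{11}\to_p1$ implies (4).*

**Proof.** We have $\tilde Q_{11}=\sum v_i$, where the $v_i=\ell_i1(s_i\in I_1)/n$ are iid with $n\mathbb Ev_i=1$. The hypothesis gives $(\mathbb Ee^{-v_i})^n\to e^{-1}$, and so
$$n\,\mathbb E\left(v_i-1+e^{-v_i}\right)\to0.$$
The integrand is nonnegative, and on $\{v_i>\delta\}$ it is at least $c_\delta v_i$ for some $c_\delta>0$. Hence $n\mathbb E[v_i1(v_i>\delta)]\to0$. As $\ell(\cdot)$ is nonincreasing, this quantity equals $\min\{1,\mathbb E[\ell_i1(\ell_i>\delta n)]\}$. ∎

**Lemma 7.** *Suppose that (4) holds, that $0<\varepsilon\le1$, and that $\eta_n(\varepsilon n)\ge c>0$ along a subsequence. Let $m=\lfloor\varepsilon n\rfloor$. Along that subsequence, the probability that some cell contains none of $s_1,\dots,s_m$ is eventually bounded away from zero.*

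**Proof.** The average of $\ell$ over $I_j$ is $1/p_j$, so $\ell\le1/p_j$ on $I_{j+1}$. Hence $\int_{I_{j+1}}\ell e^{-m/\ell}\le e^{-mp_j}$. For the first cell and any $\delta>0$,
$$\int_{I_1}\ell e^{-m/\ell}\le e^{-m/(\delta n)}+\mathbb E\left[\ell_i1(\ell_i>\delta n)\right],$$
so this integral tends to zero by (4). It follows that $\sum_je^{-mp_j}\ge\eta_n(m)-o(1)\ge c-o(1)$.

Cells with $p_j>m^{-1/2}$ contribute at most $\sqrt m\,e^{-\sqrt m}$ to this sum. For the others, $(1-p_j)^m\ge e^{-1-mp_j}$ once $m\ge4$. So the number $Z$ of empty cells has mean $\Lambda\ge c/3$ eventually.

Since $(1-p_j-p_k)^m\le(1-p_j)^m(1-p_k)^m$, we have $\mathbb EZ^2\le\Lambda+\Lambda^2$. The Cauchy–Schwarz inequality gives $\mathbb P(Z>0)\ge\Lambda/(1+\Lambda)$. ∎

**Proof of Theorem 5.1.** If (4) fails, use the diagonal design and $a=\iota_1$. Then (15) would give $\tilde Q_{11}\to_p1$, contradicting Lemma 6.

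Suppose instead that (4) holds. Take a subsequence with $\eta_n(n)\ge c>0$, and use the diagonal design off it. Along the subsequence $K\to\infty$, because $\eta_n(n)\le Ke^{-1/\delta}+o(1)$ for every $\delta>0$. We may therefore assume $K\ge3$. When $s_i\in I_j$, set
$$x_i=\sqrt{\ell_i}\left(\sqrt{1-K^{-4}}\,\iota_j+K^{-2}\chi_i\right).$$
Here $\chi_i$ is generated from the second coordinate of $z_i$, and is uniform on the unit sphere orthogonal to $\iota_j$. Then $\|x_i\|^2=\ell_i$ and
$$Q=\sum_{j=1}^K\left[(1-K^{-4})\iota_j\iota_j'+\frac{K^{-4}}{K-1}(I-\iota_j\iota_j')\right]=I.$$

Take $a=K^{-1/2}(1,\dots,1)'$. If cell $j$ is empty, then $\tilde Q_{jj}\le K^{-4}\operatorname{tr}\tilde Q$. In that case either $\tilde Q$ is singular or
$$a'\tilde Q^{-1}a\ge\frac{(a'\iota_j)^2}{\tilde Q_{jj}}\ge\frac{K^3}{\operatorname{tr}\tilde Q}.$$
The last ratio diverges in probability, since $\mathbb E\operatorname{tr}\tilde Q=K$. By Lemma 7 with $\varepsilon=1$, an empty cell occurs with probability bounded away from zero. So the conclusion of Theorem 3 fails. ∎

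The failure in this last design is not merely one of existence. If $K\le n$ and $F_n$ has no atom at zero, then $x_i$ lies in any given proper subspace with probability zero. The estimator then exists almost surely along the subsequence, but its standardized error is not bounded in probability.

**Proof of Theorem 5.2.** By monotonicity, (3) fails for some $\varepsilon\le1$. Suppose that $\|\tilde Q-I\|\to_p0$ in the diagonal design. Lemma 6 gives (4). By Lemma 7, along a subsequence the first $m=\lfloor\varepsilon n\rfloor$ observations miss some cell with probability bounded away from zero.

Condition on these observations, and let $j$ be the first missed cell. Then $\tilde Q_{jj}$ has conditional mean $1-m/n$. By Markov's inequality, the conditional probability that $\tilde Q_{jj}>1-\varepsilon/2$ is at most
$$\frac{1-m/n}{1-\varepsilon/2}\to\frac{1-\varepsilon}{1-\varepsilon/2}<1.$$
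Thus $\mathbb P(\|\tilde Q-I\|\ge\varepsilon/2)$ does not tend to zero, a contradiction. ∎
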